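# BLOCK MAJORIZATION MINIMIZATION CAN LOCK THE GENERALIZED GAUSSIAN SHAPE AT (3−√5)/4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Block majorization minimization (BMM) learns the location, scatter and shape of a generalized Gaussian distribution jointly. We show that its stationarity guarantee cannot be upgraded to consistency, even for univariate samples from the model. For every true shape below $\beta_c=(3-\sqrt5)/4$, there is an open set of fixed starting points from which the learned shape tends to $\beta_c$ as the sample grows. The fluctuations around this constant follow a Gumbel law. Both facts come from an exact asymptotic formula for the distribution of the point where BMM stops, valid for any sampling density and starting point that meet four explicit conditions. The constant is sharp: for true shapes in $[\beta_c,1/2)$, BMM is consistent from the class of starting points considered.

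## I. INTRODUCTION

The multivariate generalized Gaussian distribution (MGGD) is a standard model for peaked, heavy-tailed signals. Its density on $\mathbb R^p$ is proportional to
$$\det(\boldsymbol\Sigma)^{-1/2}\exp\Big[-\tfrac12\big((\mathbf x-\boldsymbol\mu)^T\boldsymbol\Sigma^{-1}(\mathbf x-\boldsymbol\mu)\big)^\beta\Big].$$
The shape $\beta=1$ gives the Gaussian law, and $\beta=1/2$ the Laplacian law.

For known location and known $\beta<1$, a fixed-point iteration finds the maximum likelihood scatter [2]. A convex formulation that includes the location is available for known $\beta>1/2$ [3]. Wang, Zhang, Zhao and Sun [1] proposed two BMM algorithms for all three parameters. They proved strict convexity of the objective in $\beta$, and stated that limit points are stationary provided that a maximum likelihood estimate exists. This leaves open which stationary point is found.

The location step of BMM is a form of iteratively reweighted least squares. Its singular weights [4], its convergence for non-convex losses [5], and its local superlinear convergence [6], [7] have been studied. These results do not determine where the iteration ends on a large sample with continuous noise. A cusp in the density is not itself a statistical obstacle, since it can make the location easier to estimate [8].

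In this paper we determine the limit of BMM for $p=1$, the only dimension in which the weights can fail to be locally integrable. Every observation is surrounded by a tiny trap. With $N$ observations and current shape $\beta=\alpha/2<1/2$, the location travels a distance of order $N^{\Lambda(\alpha)}$ before it is captured, where
$$\Lambda(\alpha)=\frac{3\alpha-\alpha^2-1}{1-\alpha}.$$
This exponent changes sign at $\alpha_c=2\beta_c=(3-\sqrt5)/2$. If the fitted shape decreases through $\beta_c$ as the location improves, the algorithm therefore stops itself there. Under conditions (A1)–(A4) below and a transversal crossing, we prove that
$$\beta_\infty=\frac{3-\sqrt5}{4}-\frac{\log\log N-G_N}{(5+\sqrt5)\log N},$$
where $G_N$ converges to an explicit Gumbel law. Unlike the failure of EM for mixtures in [9], this happens at a point where the population likelihood has nonzero gradient. Our results concern fixed starting points. Data-dependent starts, such as the sample mean, are not covered.

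The limit law is analogous to the exponential free path in a random Lorentz gas [10]. The difficulty here is that each step depends on the whole sample and amplifies small perturbations. We overcome it by combining the idea of shadowing [11] with a nearly measure-preserving deformation of the sample, in the spirit of [12].

## II. PROBLEM FORMULATION

Let $x_1,\dots,x_N\in\mathbb R$ be i.i.d. with law $P$, density $f$ and empirical measure $P_N$. Put $\alpha=2\beta$, $v=\frac12\log\Sigma$ and $\vartheta=(v,\alpha)$. The average negative log-likelihood is
$$F_N(\mu,v,\alpha)=\log\big(2^{1+1/\alpha}\Gamma(1+1/\alpha)\big)+v+\tfrac12P_N(e^{-v}|x-\mu|)^\alpha .$$
It has $\partial_\alpha^2F_N>0$ [1, Theorem 3]. The algorithms of [1] read
$$\begin{aligned}
0&=\textstyle\sum_j|x_j-\mu_t|^{\alpha_t-2}(x_j-\mu_{t+1}),\\
e^{2(v_{t+1}-v_t)}&=\tfrac{\alpha_t}{2}P_N(e^{-v_t}|x-\tilde\mu|)^{\alpha_t},\\
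\alpha_{t+1}&=\arg\min_{0<\alpha\le2}F_N(\mu_{t+1},v_{t+1},\alpha).
\end{aligned}\tag{1}$$
Here $\tilde\mu=\mu_t$ in the two-block algorithm and $\tilde\mu=\mu_{t+1}$ in the three-block algorithm. Neither increases $F_N$, and our proofs cover both. If $\mu_t$ is an observation, we set $\mu_{t+1}=\mu_t$.

Let $F$ be $F_N$ with $P$ in place of $P_N$, and define
$$h_m(\alpha)=\min_vF(m,v,\alpha),\qquad g(m,\alpha)=P\big[\operatorname{sgn}(m-x)|m-x|^{\alpha-1}\big].$$

**Assumptions.** The start $(\mu_0,\vartheta_0)$ is fixed, and the following hold on an open interval $I\ni\mu_0$.

- **(A1)** $f$ is bounded, has a finite third absolute moment, and is positive and $C^1$ on $I$.
- **(A2)** For $m\in I$, $h_m$ has exactly one critical point $\bar\alpha(m)$ in $(0,2]$. It satisfies $\bar\alpha(m)<1$ and $h_m''(\bar\alpha(m))>0$.
- **(A3)** $g>0$ on $I\times(0,1)$, so the likelihood pulls the location to the left.
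- **(A4)** $F(\mu_0,\vartheta_0)<h_{\mu_0}(1)$, so the start fits better than every Laplacian centered at $\mu_0$.

Section VII verifies these for samples from the model. Write $\bar\vartheta(m)=(\bar v(m),\bar\alpha(m))$ for the minimizer of $F(m,\cdot)$. It is $C^1$ on $I$ by the implicit function theorem.

**The Capture Rate.** Let $r(m,\alpha)=(Ng(m,\alpha))^{-1/(1-\alpha)}$. With $\alpha=\bar\alpha(m)$, define
$$\bar r(m)=r(m,\alpha),\qquad \bar\Delta(m)=\frac{Ng(m,\alpha)\,\Gamma(3-\alpha)}{\big(2Nf(m)\Gamma(\frac{1-\alpha}{2-\alpha})\big)^{2-\alpha}} .$$
These will be the trap radius and the mean step. Set
$$\lambda_N(m)=\frac{2Nf(m)\bar r(m)}{\bar\Delta(m)}=L(m)N^{-\Lambda(\bar\alpha(m))},\qquad H_N(m)=\int_m^{\mu_0}\lambda_N. \tag{2}$$
The function $L$ so defined is positive, locally Lipschitz and independent of $N$.

**Conventions.** Fix $m_-\in I$ below $\mu_0$, and a compact interval $J\subset I$ containing $[m_-,\mu_0]$ in its interior. We write $A\lesssim B$ for $A\le N^{o(1)}B$. Positive constants $c,C$ may change from line to line. Estimates may depend on a fixed integer level $k\ge1$, but are uniform in the time index and over the samples under consideration. Put
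$$\eta=1/\log N,\qquad K=e^{\sqrt{\log N}},\qquad \ell=N^{-1}e^{(\log N)^{2/3}}.$$
Times $t<\log^2N$ are *early*, and the others are *late*.

## III. THE SCALE AND SHAPE UPDATES

First run the last two lines of (1) with $P$ in place of $P_N$ and the location held at $\mu_0$. The $v$-update moves $v$ a fraction $\alpha/2$ of the way to its conditional minimizer. One round is therefore a continuous map that strictly decreases $F$ except at $\bar\vartheta(\mu_0)$.

Stirling's formula and Jensen's inequality give $h_m(\alpha)\to\infty$ as $\alpha\to0$. By (A2) and (A4), the initial sublevel set is then compact and lies in $\{\alpha<1\}$. Hence this population orbit converges to $\bar\vartheta(\mu_0)$. Choose $0<\alpha_-<\alpha_+<1$ so that all shapes in the sublevel set and in $\bar\vartheta(J)$ lie in $(\alpha_-,\alpha_+)$. Fix $0<\varepsilon<\alpha_-/10$.

**Good Samples.** A sample is *$k$-good* if, for a small fixed $c_0>0$,

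- $N|P_N(B)-P(B)|\le K^{k+1}\big(1+\sqrt{NP(B)}\big)$ for every interval $B$;
- $\big|(P_N-P)\,|x-m|^\alpha\log^n|x-m|\big|\le kN^{-c_0}$ for $m\in J$, $\alpha\in[\alpha_-,1]$ and $n=0,1,2$.

The sample is 1-good with probability tending to one. The second condition follows from Chebyshev's inequality on a grid and Hölder continuity. The first follows from Bernstein's inequality on quantile intervals. That argument also gives, with probability $1-O(N^{-10})$,
$$N|P_N(B)-P(B)|\le\log^2N\,\big(1+\sqrt{NP(B)}\big)\quad\text{for all intervals }B. \tag{3}$$

In a good sample, an interval of length $\ell$ meeting $J$ contains between 2 and $N^{o(1)}$ observations. Let $m\in J$, $z_j=x_j-m$, $\alpha\in[\alpha_-,\alpha_+]$ and $0<u\le\ell$. Integration by parts against the counting function gives, for sums over $|z_j|\ge u$,
$$\begin{gathered}
\sum|z_j|^{\alpha-n}\lesssim u^{\alpha-n}\ \ (n=2,3),\qquad \sum|z_j|^{\alpha-1}\lesssim u^{\alpha-1}+N,\\
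\Big|\sum\operatorname{sgn}(z_j)|z_j|^{\alpha-1}+Ng(m,\alpha)\Big|\lesssim u^{\alpha-1}+\sqrt N .
\end{gathered}\tag{4}$$
Splitting the location update at distance $\ell$ shows that $\Delta_t=\mu_t-\mu_{t+1}$ satisfies
$$|\Delta_t|\lesssim \ell+N\ell^{2-\alpha_t}\lesssim N^{\alpha_t-1}. \tag{5}$$

**Lemma 1** (Tracking)**.** *For a good sample, as long as the locations stay in $J$, the $v_t$ are bounded and $\alpha_t\in[\alpha_-,\alpha_+]$. At late times $\vartheta_t=\bar\vartheta(\mu_t)+O(N^{-c})$. With the data and locations held fixed, $\|\partial\vartheta_t/\partial\vartheta_s\|\le C\kappa^{t-s}$ for some $\kappa<1$.*

*Proof:* For $t\ge1$, $\alpha_t$ is a function of $(\mu_t,v_t)$, so $v_{t+1}=\Psi_N(\mu_t,\mu_{t+1},v_t)$. By goodness and $\partial_\alpha^2F>0$, both $\Psi_N$ and $\partial_v\Psi_N$ are within $O(N^{-c})$ of their population versions. At $(m,m,\bar v(m))$ the population derivative is
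$$1-\frac\alpha2\Big(1-\frac{F_{v\alpha}^2}{F_{vv}F_{\alpha\alpha}}\Big),$$
which lies in $(0,1)$ by (A2). Thus $|\partial_v\Psi_N|\le\kappa<1$ in a fixed neighborhood of this curve.

By (5), the iterates follow the population orbit for any fixed number of rounds, and so enter that neighborhood. From then on,
$$|v_{t+1}-\bar v(\mu_{t+1})|\le\kappa|v_t-\bar v(\mu_t)|+O(N^{-c}).$$
All the claims follow. ∎

## IV. THE LOCATION UPDATE

Let $x_{(t)}$ be the observation nearest to $\mu_t$. Let $d_t\le d_t'$ be the two smallest distances from $\mu_t$ to the data. Put
$$r_t=r(\mu_t,\alpha_t),\quad W_t=\sum_j|x_j-\mu_t|^{\alpha_t-2},\quad e_t=x_{(t)}-\mu_{t+1},\quad Q_t=W_te_t .$$
Then $N^{-C}\le r_t\le N^{-1-10\varepsilon}$, and $r_t=\bar r(\mu_t)(1+O(N^{-c}))$ at late times. By (5), $\bar r$ and $\lambda_N$ change by a factor $1+O(N^{-c})$ over one step.

Step $t$ is *$k$-regular* if
$$d_t\ge(1+\eta/k)r_t,\qquad d_t'\ge N^{\varepsilon/k}r_t,$$
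and, when $t$ is early, also $d_t\ge N^{-1-\varepsilon}/k$. It is *dominated* if $d_t\le N^{-\varepsilon/(2k)}d_t'$. Let $R_k(t)$ be the event that the sample is $k$-good, all steps $s<t$ are $k$-regular, and $\mu_0,\dots,\mu_t\in[m_-,\mu_0]$.

**Lemma 2.** *On $R_k(t)$, suppose that $d_t'\ge N^{\varepsilon/k}r_t$. Then $Q_t=r_t^{\alpha_t-1}(1+O(N^{-c}))$, and*
$$\frac{e_t}{d_t}=\Big(\frac{d_t}{r_t}\Big)^{1-\alpha_t}(1+O(N^{-c}))\ \text{ if dominated},\qquad \frac{e_t}{d_t}\gtrsim N^{\varepsilon(1-\alpha_+)/(2k)}\ \text{ otherwise}. \tag{6}$$
*If also $t$ is late and $d_t\le(1-\eta)\bar r(\mu_t)$, then the locations stay within $d_t$ of $x_{(t)}$ and converge to it, and $\vartheta_s$ converges. We call this a capture.*

*Proof:* By (1),
$$Q_t=\sum_{j\ne(t)}|x_j-\mu_t|^{\alpha_t-2}(x_{(t)}-x_j).$$
Applying (4) with $u=d_t'$ gives the first claim. Next, $d_t^{\alpha_t-2}\le W_t\lesssim d_t^{\alpha_t-2}$, and $W_t=d_t^{\alpha_t-2}(1+O(N^{-c}))$ at a dominated step. Otherwise $d_t>N^{\varepsilon/(2k)}r_t$. This proves (6).

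After a capture, induction with Lemma 1 and (6), at level $k+1$, gives $d_{s+1}=e_s\le(1-c\eta)d_s$ for all $s\ge t$. The contraction in Lemma 1 then makes $\vartheta_s$ converge. ∎

**Consequences.** At a regular step,
$$e_s\ge(1+c\eta)d_s,\qquad c\eta e_s\le\Delta_s\le2e_s,\qquad d_{s+1}\le e_s. \tag{7}$$
So the locations decrease, and the steps with a given nearest observation are consecutive. Along them $d_{s+1}=e_s$, so there are $O(\log^2N)$ of them. Hence, on $R_k(t)$, each interval of length $\ell$ contains $\lesssim1$ of the locations. It follows that $t\lesssim N$ and
$$\sum_{s\le t}\min(1,\ell/|y-\mu_s|)\lesssim1\quad\text{for every }y. \tag{8}$$
Finally, a step with $d_s\ge N^{-1-\varepsilon}/k$ is regular and long:
$$\Delta_s=(1+O(N^{-c}))\,Ng(\mu_s,\alpha_s)/W_s\gtrsim N^{8\varepsilon-1}. \tag{9}$$

## V. MOVING OBSERVATIONS WITHOUT MOVING THE ITERATE

On $R_k(t)$, call a point $y$ *free at time $t$* if
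$$\mu_s-y\ge\max\big(\Delta_s/2,\ 2N^{\varepsilon/(k+1)}r_s\big)\quad\text{for all }s<t .$$
The next lemma is our substitute for independence between the steps.

**Lemma 3** (Transport)**.** *Fix $t$, a set $S$ of at most $K^2$ indices, and shifts $|h_i|\le\ell$ for $i\in S$. Let $\mathcal A\subset R_k(t)$ be the event that, for each $i\in S$, $|x_i-\mu_t|\le\ell$ and both $x_i$ and $x_i+h_i$ are free. There is a map $\Phi:\mathcal A\to R_{k+1}(t)$ with these properties.*

1. *It replaces $x_i$ by $x_i+h_i$ for $i\in S$ and preserves $\mu_t$.*
2. *It moves other observations by at most $1/N$, and only those within $3\ell$ of some $\mu_s$ with $s<t$.*
3. *It changes $\Delta_s$ ($s<t$) and $|x_j-\mu_t|$ ($j\notin S$) by factors $1+O(N^{-c})$.*
4. *For every $\phi\ge0$, $\ \mathrm E[\phi\circ\Phi;\mathcal A]\le(1+O(N^{-c}))\,\mathrm E[\phi;R_{k+1}(t)]$.*

*Proof:* For $t=0$, simply translate the observations. Otherwise, regard $x$ and $\theta=(\mu_1,\vartheta_1,\dots,\vartheta_{t-1},\mu_t)$ as independent variables tied by the equations $\mathbf E(x,\theta)=0$ in (1). The shape equations are $\partial_\alpha F_N=0$. The location equations are
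$$E_s=\sum_j\big(\operatorname{sgn}(z_{js})|z_{js}|^{\alpha_s-1}+\Delta_s|z_{js}|^{\alpha_s-2}\big)=0,\qquad z_{js}=x_j-\mu_s .$$
We construct a flow that preserves $\mathbf E$. Steps 1–4 estimate it at a point of $R_{k+1}(t)$ where
$$\mu_s-x_i\ge\max(\Delta_s/3,\ N^{\varepsilon/(k+1)}r_s)\qquad(i\in S,\ s<t). \tag{10}$$
Divide $E_s$ by $Q_s$ and multiply the $\vartheta$-equations by $N^{1/2}$. These factors, and the factors $d_s$ and $\nu$ below, are held constant when differentiating. They cancel from the final vector field.

*Step 1: control fields.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. With $\delta=\varepsilon(1-\alpha_+)/(4k+4)$, put
$$\chi_{js}=\chi(|z_{js}|/\ell)\,\chi(N^\delta|z_{js}|/\Delta_s)\,1\{z_{js}<0\}.$$
For $s<t$, define
$$Y_s=d_s\Big(\pi_s\partial_{\mu_s}+\sum_j\chi_{js}\pi_{js}\partial_{x_j}\Big),\qquad \pi_s=\frac{d_s\partial_{\mu_s}E_s}{Q_s},\quad\pi_{js}=\frac{d_s\partial_{x_j}E_s}{Q_s}.$$
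For $s=0$, set $\pi_0=0$ and omit the indicator. The *control fields* are the $Y_s$, together with $N^{-1/2}\partial_{v_s}$ and $N^{-1/2}\partial_{\alpha_s}$ for $1\le s<t$. There is one field per equation. None moves $\mu_t$ or an $x_i$ with $i\in S$, and no variable is moved by two of them.

Dropping the index $s$, we have
$$\begin{aligned}\partial_\mu E&=(2-\alpha)\Big(W+\Delta\sum_j\operatorname{sgn}(z_j)|z_j|^{\alpha-3}\Big),\\ \partial_{x_j}E&=-(1-\alpha)|z_j|^{\alpha-2}-(2-\alpha)\Delta\operatorname{sgn}(z_j)|z_j|^{\alpha-3}.\end{aligned}$$
By (4) and (7), $Y_s$ moves $\lesssim1$ variables, each at speed $\lesssim d_s$. Put
$$\gamma_s=Y_sE_s/Q_s=\pi_s^2+\sum_j\chi_{js}\pi_{js}^2 .$$
At a dominated step with $s\ge1$, the nearest observation gives $|\pi_s|=2-\alpha_s+o(1)$, which exceeds 1 by a constant.

At any other step with $s\ge1$, we have $\Delta\gtrsim N^{2\delta}d$ and $Q\lesssim\Delta d^{\alpha-2}$. If $\sum_{z_j<0}|z_j|^{\alpha-3}\le d^{\alpha-3}/2$, then $|\pi_s|\gtrsim1$. If not, (4) places the nearest observation on the left at distance $\lesssim d$, and for it $\chi_{js}=1$ and $|\pi_{js}|\gtrsim1$. For $s=0$, the nearest observation has these two properties by (9). Thus $\gamma_s\gtrsim1$ in all cases.

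*Step 2: interactions.* The normalized equations are sums of terms of three kinds, with majorants
$$\omega^1=|z_{js}|^{\alpha_s-1}/Q_s,\qquad\omega^2=\Delta_s|z_{js}|^{\alpha_s-2}/Q_s,\qquad\omega^3=N^{-1/2}(1+|z_{js}|).$$
The third kind belongs to the $\vartheta$-equations. Each term $\iota$ is a function of $\log|z_{js}|$, of at most two $\vartheta$'s and, for the second kind, of $\log\Delta_s$. Its first and second derivatives in these arguments are $\lesssim\omega_\iota$.

For a field $X$, let $\rho_\iota(X)$ be the sum of the bounds that its speeds give on the rates of change of these arguments. Put $[X]=\sum_\iota\omega_\iota\rho_\iota(X)$. An observation moved by $Y_u$ has $\mu_u$ as its nearest location. Together with (7), this gives
$$\sum_Y\rho_\iota(Y)\lesssim1, \tag{11}$$
where $Y$ ranges over the control fields. The driving field is
$$X_0=\nu^{-1}\sum_{i\in S}h_i\partial_{x_i},\qquad\nu=1+\sum_{i\in S}\frac{|h_i|}{\min(\ell,\mu_{t-1}-x_i)} .$$

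Consider an observation $x_j$ moved by $Y_u$ or $X_0$, and its effect on $E_s$, with $s\ne u$ in the first case. Its speed is $\lesssim\min(\ell,|z_{js}|)$, and Lemma 2 gives $\omega^1+\omega^2\lesssim(d_s/|z_{js}|)^{1-\alpha_+}$. Its contribution is therefore $\lesssim(\ell/|z_{js}|)^{2-\alpha_+}$. The contribution is also $O(N^{-c})$:

- For $Y_u$ with $s>u$, we have $|z_{js}|\ge\Delta_u/2\ge N^\delta d_u/4$, so the rate is small.
- For $Y_u$ with $s<u$, we have $x_j<\mu_{s+1}<x_{(s)}$, so $|z_{js}|\ge\max(\Delta_s,d_s')$. Hence $\omega^1+\omega^2\lesssim(r_s/|z_{js}|)^{1-\alpha_s}=O(N^{-c})$.
- For $X_0$, the same bound on $\omega^1+\omega^2$ follows from (10).

The smaller of the two bounds is $O(N^{-c})\min(1,\ell/|z_{js}|)$. By (8), these contributions total $O(N^{-c})$.

By (8) and its analogue for the observations, terms of the third kind contribute $\lesssim N^{-1/2}$ to $[Y_u]$ and $[X_0]$. By (4), the first two kinds contribute $\lesssim N^{-1/2}$ for a $\vartheta$-field.

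Three interactions remain, each of total size $\lesssim1$: that of $Y_s$ with $E_s$, that of $Y_s$ with $E_{s-1}$ through $\mu_s$, and that of a $\vartheta$-field with the $\vartheta$-equations. In particular,
$$[Y]\lesssim1,\qquad[X_0]=O(N^{-c}). \tag{12}$$

*Step 3: inversion.* Let $\mathbf A$ be the square matrix with columns $Y\mathbf E$. Let $\mathbf A_0$ retain only the three remaining interactions. In the $\ell^1$ operator norm, $\|\mathbf A-\mathbf A_0\|=O(N^{-c})$. The $\vartheta$-block of $\mathbf A_0$ has a bounded inverse by Lemma 1.

The location block is bidiagonal. Column $s$ has $\gamma_s$ on the diagonal and $-\pi_sd_s/e_{s-1}$ above it. Its inverse therefore has entry $(s',s)$ bounded by
$$\gamma_{s'}^{-1}\prod_{s'<u\le s}\gamma_u^{-1/2}\frac{d_u}{e_{u-1}} .$$
Suppose that $n$ of these steps are not dominated. The product of the $d_u/e_{u-1}$ is at most 1. It also equals $(d_s/e_{s'})\prod_{s'<u<s}d_u/e_u$, which is at most $N^{C-cn}$ by (6) and (7). By Step 1, the entry is thus at most
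$$\kappa^{s-s'}N^{o(1)(n+1)}\min(1,N^{C-cn})\lesssim\kappa^{s-s'}$$
for some $\kappa<1$. Hence $\|\mathbf A^{-1}\|\lesssim1$. Define
$$\mathbf b=\mathbf A^{-1}X_0\mathbf E,\qquad V=X_0-\sum_Yb_YY.$$
Then $\|\mathbf b\|_1=O(N^{-c})$, and $V\mathbf E=0$ throughout a neighborhood in $(x,\theta)$-space.

*Step 4: change of measure.* Differentiating $X\mathbf E$ along $Y$ acts either on the terms or on the coefficients of $X$. The first part has $\ell^1$ norm $\lesssim\sum_\iota\omega_\iota\rho_\iota(X)\rho_\iota(Y)$.

For the second part, apply the same bound to $\pi_s$ and $\pi_{js}$. The cutoffs have bounded derivatives in $\log|z_{js}|$ and $\log\Delta_s$. By (11), every coefficient $w$ of $Y_s$ satisfies $\sum_Y|Yw|\lesssim d_s$, which is the speed bound already used for $w$. The same calculation with $d_s\partial_{\mu_s}$ or $d_s\partial_{x_j}$ in place of $Y$ gives $|\operatorname{div}Y_s|\lesssim1$. The other fields have constant coefficients. Consequently,
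$$\sum_Y\|YX\mathbf E\|_1\lesssim[X]$$
for $X=X_0$ and for each control field $X$. Since $Y\mathbf b=\mathbf A^{-1}(YX_0\mathbf E-\sum_Xb_XYX\mathbf E)$, (12) yields
$$|\operatorname{div}V|\le\sum_Y\big(|Yb_Y|+|b_Y\operatorname{div}Y|\big)=O(N^{-c}).$$

By the coarea formula, the joint law of $(x,\theta)$ is
$$\mathcal D\,\delta_0(\mathbf E)\,dx\,d\theta,\qquad\mathcal D=|\det\partial_\theta\mathbf E|\prod_jf(x_j).$$
The matrix $\partial_\theta\mathbf E$ is triangular. Before normalization, its diagonal entries are $-W_s$, $2e^{2(v_s-v_{s-1})}$ and $\partial^2_\alpha F_N\ge c$. Their logarithmic derivatives are controlled by the majorants $\omega^2$ and $\omega^3$, because $|z_{js}|^{\alpha_s-2}/W_s\lesssim\omega^2$. Also, $\log f$ is Lipschitz where observations move. Thus $|X\log\mathcal D|\lesssim[X]+\ell$, and $V\log\mathcal D=O(N^{-c})$. By Liouville's formula, the flow of $V$ changes the law at logarithmic rate $O(N^{-c})$.

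*Step 5: integration.* Follow $\nu V$ for unit time from a sample in $\mathcal A$. This moves $x_i$ linearly to $x_i+h_i$. Continue as long as the following bounds hold:

- each $\Delta_s$ and each $|z_{js}|$ with $j\notin S$ has relative change at most $\eta^2$;
- each $x_j$ with $j\notin S$ has moved at most $1/N$;
- each $\mu_s$ with $s<t$ has moved at most $\min(1/N,\eta^2\Delta_s)$, and each $\vartheta_s$ at most $N^{-1/4}$.

These bounds and freeness imply $R_{k+1}(t)$ and (10), so Steps 1–4 apply. The integral of $\nu$ along the flow is $O(K^2\log N)\lesssim1$. Hence the changes are smaller than the stated bounds by a factor $O(N^{-c})$, and the flow reaches time one.

Its time-one map $\Phi$ is injective by uniqueness for differential equations, and distorts probability by a factor $1+O(N^{-c})$. Since $\mathbf E=0$ is preserved, $\theta$ is the BMM trajectory of the new sample. ∎

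## VI. THE LIMIT OF THE BMM ALGORITHMS

Write $\mathbb E_k[\phi]=\sum_t\mathrm E[\phi_t;R_k(t)]$, with functions of the location evaluated at $\mu_t$. Call $t$ *fresh* at level $k$ if it is late and $\Delta_{t-1}\ge N^{\varepsilon-1}/k$. Let $\mathbb E_k^\circ$ be the same sum restricted to fresh times.

**Lemma 4** (Close Approaches)**.** *Let $u$ be $N^{-1-\varepsilon}$ or $CN^\varepsilon\bar r$, and let $w$ be $N\bar r$ or $1\{t\text{ early}\}$. Then*
$$\mathbb E_k[w1\{d_t\le u\}]\lesssim\mathbb E_{k+1}[wNu],\qquad\mathbb E_k[1\{d_t'\le u\}]\lesssim\mathbb E_{k+2}[(Nu)^2].$$

*Proof:* Suppose $|x_i-\mu_t|\le u$, and let $s\le t$ be the last time at which $x_i$ is free. We claim that $|x_i-\mu_s|\le u$. If $s<t$, one of three cases occurs.

- If $x_i\ge\mu_s$, the claim follows from monotonicity.
- If $0<\mu_s-x_i<\Delta_s/2$, then $\mu_s-x_i<x_i-\mu_t\le u$.
- If $0<\mu_s-x_i<2N^{\varepsilon/(k+1)}r_s$, then $\mu_s-\mu_t\le\ell$. By (9), $s$ is late, so $r_s\sim\bar r(\mu_t)$ and the claim follows.

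Each $s$ arises from $\lesssim1$ times $t$. It therefore suffices to count free observations within $2u$ of the current location.

Transport such an $x_i$ by $h\in[-1/N,0]$, which keeps it free, and average over $h$. In the image, $|x_i-h-\mu_t|\le2u$. For a given image sample, this allows $\lesssim1$ indices $i$, each for a set of $h$ of length at most $4u$. This proves the first bound.

For the second, another observation lies within $3u$ of $\mu_s$, and it stays within $4u$ after transport. We obtain $\mathbb E_{k+1}[Nu1\{d_t\le4u\}]$, to which the same argument applies again. ∎

Let $\mathbf z$ be the offsets $x_j-\mu_t$ of the $n$ observations in the window $[\mu_t-K/N,\mu_t+K/N]$. For a function $\phi(\mu_t,\mathbf z)$, let $\bar\phi$ be its average when $\mathbf z$ is replaced by $n$ independent uniform offsets.

**Lemma 5** (Resampling)**.** *If $0\le\phi\lesssim1$, then*
$$\mathbb E^\circ_k[\phi]\le(1+o(1))\mathbb E^\circ_{k+1}[\bar\phi]+o(1),\qquad\mathbb E^\circ_k[\bar\phi]\le(1+o(1))\mathbb E^\circ_{k+1}[\phi]+o(1).$$

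*Proof:* Samples violating (3) contribute $o(1)$, so we may assume $n\le K^2$. At a fresh time the whole window is free. Fix the set $S$ of indices in it, and transport $\mathbf z$ to $\mathbf z'=\mathbf z+\mathbf h$ inside the window. This preserves $S$ and $\mu_t$, and the image is fresh at level $k+1$.

Integrate Lemma 3 over $\mathbf h$, and sum over $S$ and $t$. For uniform $\mathbf z'$ and any $\Xi\ge0$, this gives
$$\mathbb E_k^\circ[\Xi(\mu_t,\mathbf z,\mathbf z')]\le(1+o(1))\mathbb E_{k+1}^\circ[\Xi(\mu_t,\mathbf z',\mathbf z)].$$
Take $\Xi=\phi(\mu_t,\mathbf z)$, and then $\Xi=\phi(\mu_t,\mathbf z')$. ∎

**Theorem 6** (Law of the Limit)**.** *Assume (A1)–(A4), and let $N\to\infty$. For either BMM algorithm:*

*(a) With probability tending to one, either some $\mu_t<m_-$, or the iterates converge, $\mu_\infty$ is an observation, and $\alpha_\infty=\bar\alpha(\mu_\infty)+O(N^{-c})$. In the second case $\mu_\infty-\inf_t\mu_t\le1/N$.*

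*(b) If $m\in[m_-,\mu_0)$ and $\bar\alpha(m)<\alpha_c$, then $\Pr(\inf_t\mu_t<m)\to0$.*

*(c) If $\bar\alpha(\mu_0)>\alpha_c$, then*
$$\sup_{m\in[m_-,\mu_0]}\Big|\Pr\big(\inf_t\mu_t<m\big)-e^{-H_N(m)}\Big|\to0 .$$

*Proof:* Samples violating (3) are negligible in all the sums below. For the others, $n=(1+o(1))2Kf(\mu_t)$.

*Step 1: the total capture rate is bounded.* Put $B_k=\mathbb E_k[N\bar r]$. A late step with $d_t\le\bar r/2$ is irregular, so at most one such step is counted. Lemma 5 gives
$$\mathbb E_k^\circ[N\bar r]\le C\,\mathbb E_{k+1}^\circ[1\{d_t\le\bar r/2\}]+o(1)=O(1).$$
Early times contribute $o(1)$ to $B_k$. By (9), a late time that is not fresh has $d_{t-1}<N^{-1-\varepsilon}$. Lemma 4 gives
$$\mathbb E_k\big[N\bar r\,1\{\min(d_{t-1},d_t)<N^{-1-\varepsilon}\}\big]\lesssim N^{-\varepsilon}B_{k+1}. \tag{13}$$
So $B_k\le C+N^{-\varepsilon/2}B_{k+1}$. Since $B_k\le N$ at every level, finitely many iterations give $B_k=O(1)$.

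*Step 2: the first irregular step is a capture.* Let $\tau$ be the first time at which $\mu_t<m_-$ or step $t$ is not 1-regular. If $\mu_\tau\ge m_-$ and $\tau$ is not a fresh capture, one of four events occurs.

1. $\tau$ is early. By Lemma 4, this has probability $\lesssim N^{-\varepsilon}$.
2. $\tau$ is late and $d'_\tau<N^\varepsilon r_\tau$. By Lemma 4, this has probability $\lesssim N^{-8\varepsilon}B_3$.
3. $\tau$ is fresh and $|d_\tau/\bar r-1|\le2\eta$. By Lemma 5, this has probability $O(\eta B_2)+o(1)$.
4. $\tau$ is late but not fresh, $d_\tau'\ge N^\varepsilon r_\tau$, and $d_\tau<(1+\eta)r_\tau$.

In the last case $\Delta_{\tau-1}\ge N^\varepsilon r_\tau/4$. Otherwise, regularity of step $\tau-1$ would force $x_{(\tau)}=x_{(\tau-1)}$, and (7) would give $d_\tau=e_{\tau-1}>(1+\eta)r_\tau$. It follows that $x_{(\tau)}$ is free: for $s<\tau$, either $\mu_s-\mu_\tau>\ell$, or $r_s\sim r_\tau$ by (9).

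Transport this observation as in Lemma 4. The image has $\Delta_{\tau-1}<2N^{\varepsilon-1}$, hence $d_{\tau-1}<N^{-1-\varepsilon}$. By (13), the fourth event has probability $\lesssim N^{-\varepsilon}$. Lemmas 1 and 2 now give (a).

At a late regular step, (2) and (5) give
$$H_N(\mu_{t+1})-H_N(\mu_t)=(1+o(1))\lambda_N(\mu_t)\Delta_t\lesssim N\bar r(\mu_t). \tag{14}$$
In case (b), $\lambda_N\ge N^c$ on a fixed interval just above $m$, which early steps do not reach. Crossing it requires $\sum_{t<\tau}N\bar r\gtrsim N^c$. Markov's inequality proves (b).

*Step 3: the exact rate.* Let $Z=H_N(\mu_\tau)$ if $\mu_\tau\ge m_-$, and $Z=\infty$ otherwise. Fix $y_0$, and let $0\le y\le\min(y_0,H_N(m_-))$. Write $W^\circ$ for the sum of $|z|^{\bar\alpha(\mu_t)-2}$ over the window. Define
$$\begin{aligned}\phi_1&=1\{H_N\le y,\ d_t\le(1-\eta)\bar r\},\\ \phi_2&=1\{H_N\le y,\ d_t\ge N^{-1-\varepsilon}\}\ \lambda_N\,Ng(\mu_t,\bar\alpha)/W^\circ,\end{aligned}$$
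with $\phi_2=0$ for an empty window.

After multiplication by $Nf(\mu_t)$, the uniform offsets converge to a Poisson process of unit intensity. For that process and $q=2-\alpha$, the sum $W=\sum|z|^{-q}$ satisfies
$$\mathrm Ee^{-uW}=e^{-2\Gamma(1-1/q)u^{1/q}},\qquad \mathrm E[1/W]=\Gamma(1+q)\big(2\Gamma(1-1/q)\big)^{-q}.$$
The means converge too, since $1/W$ is at most the $q$th power of the nearest distance, which has uniformly exponential tails. By (2), both $\bar\phi_1$ and $\bar\phi_2$ equal $(1+o(1))2Nf\bar r\,1\{H_N\le y\}$. Two applications of Lemma 5 give
$$\mathbb E_1^\circ[\phi_1]\le(1+o(1))\mathbb E_3^\circ[\phi_2]+o(1),\qquad\mathbb E_1^\circ[\phi_2]\le(1+o(1))\mathbb E_3^\circ[\phi_1]+o(1). \tag{15}$$

By Step 2, the runs at levels 1 and 3 both end at $\tau$ with probability tending to one. The sum of $\phi_1$ has at most one nonzero term. Hence $\mathbb E_k^\circ[\phi_1]=\Pr(Z\le y)+o(1)$ for $k=1,3$.

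Under (3), observations outside the window contribute $O(N^{2-\alpha_t}K^{\alpha_t-1})$ to $W_t$, while $d_t\le(\log N)^5/N$. So $W^\circ=(1+o(1))W_t$. By (9), each nonzero $\phi_2$ is $1+o(1)$ times the increment (14), and their sum is at most $y_0+1$.

The late increments that this sum omits have total expectation $o(1)$, by (13) and (14). The early ones total $o(1)$, because $\bar\alpha(\mu_0)>\alpha_c$ makes $\lambda_N\to0$ near $\mu_0$. Therefore $\mathbb E_k^\circ[\phi_2]=\mathrm E\min(Z,y)+o(1)$ for $k=1,3$.

Now (15) says that, uniformly in $y$,
$$\Pr(Z\le y)=\int_0^y\Pr(Z>u)\,du+o(1).$$
Gronwall's inequality gives $\Pr(Z>y)=e^{-y}+o(1)$. Monotonicity and $y_0\to\infty$ extend this to all $y\le H_N(m_-)$. After a capture the location moves at most $2\bar r$, which changes $H_N$ by $o(1)$. This proves (c). ∎

**Corollary 7** (Locking of the Shape)**.** *Assume (A1)–(A4). Suppose that some $m_c\in I$ below $\mu_0$ has $\bar\alpha(m_c)=\alpha_c$, $\bar\alpha'(m_c)>0$, and $\bar\alpha>\alpha_c$ on $(m_c,\mu_0]$. Then $(\mu_\infty,\beta_\infty)\to(m_c,\beta_c)$ in probability, and for every real $y$,*
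$$\Pr\Big((5+\sqrt5)(\beta_\infty-\beta_c)\log N+\log\log N\le y\Big)\to\exp\Big(-\frac{2L(m_c)\,e^{-y}}{(5+\sqrt5)\,\bar\alpha'(m_c)}\Big).$$

*Proof:* Take $m_-$ just below $m_c$, and note that $\Lambda'(\alpha_c)=(5+\sqrt5)/2$. Define $m_N\to m_c$ by
$$\Lambda'(\alpha_c)(\bar\alpha(m_N)-\alpha_c)\log N=y-\log\log N.$$
The part of $H_N(m_N)$ outside any fixed neighborhood of $m_c$ is $O(N^{-c})$. Inside, substituting $\alpha=\bar\alpha(m)$ gives
$$H_N(m_N)\to\frac{L(m_c)e^{-y}}{\Lambda'(\alpha_c)\bar\alpha'(m_c)}.$$
Apply Theorem 6. ∎

## VII. SAMPLES FROM THE MODEL

Suppose now that the data are generalized Gaussian with shape $\beta_*<1/2$. By affine equivariance, take $f\propto e^{-|x|^a}$ with $a=2\beta_*$, and $\mu_0>0$. For every $m\ge0$, let $\bar\alpha(m)$ minimize $h_m$ on $(0,2]$. The next proof uses the classical sign-change method [13].

**Lemma 8.** *The minimizer $\bar\alpha(m)$ is unique and continuous in $m$. We have $\bar\alpha(0)=a$, $\bar\alpha(m)>a$ for $m>0$, and $\bar\alpha(m)>1$ for large $m$. Condition (A2) holds wherever $\bar\alpha<1$. If $m>0$ and $\bar\alpha(m)=\alpha_c$, then $\bar\alpha'(m)>0$.*

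*Proof:* Let $Y=|x-m|$, with density $f_Y(y)=f(y+m)+f(y-m)$. Put $M=\mathrm EY^\alpha$ and $U=Y^\alpha/M$. With $\psi$ the digamma function, differentiation gives
$$\alpha^2h_m'(\alpha)=D_m-R,\qquad D_m=\mathrm E[U\log U],\quad R=\log\alpha+\psi(1+1/\alpha).$$
Here $R$ is the value of $\mathrm E[U\log U]$ under the density $q\propto e^{-(y/\sigma)^\alpha}$ on $(0,\infty)$. Choose $\sigma$ so that $\int y^\alpha q=M$.

*The case $m=0$.* For $\alpha\neq a$, $\log(f_Y/q)$ has at most two zeros. Since $f_Y-q$ is orthogonal to $1$ and $y^\alpha$, it changes sign exactly twice, and it ends with the sign of $\alpha-a$. As $y^\alpha\log y$ is strictly convex in $y^\alpha$, $D_0-R$ has that sign too.

*For $m>0$, $D_m<D_0$.* Let $G$ be the odd extension of the distribution function of $|x|$. Define $\zeta$ by
$$2G(\zeta(y))=G(y+m)+G(y-m),$$
so that $\zeta(Y)$ is distributed as $|x|$. On $(0,m)$, $f_Y$ increases because $f$ is convex on $(0,\infty)$. So $\zeta$ is strictly convex there, with $\zeta(0)=0$. On $(m,\infty)$, concavity of $G$ gives $\zeta<y$, and convexity of $f\circ G^{-1}$ gives $\zeta'\ge1$.

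Hence $\zeta(y)/y$ is strictly increasing. With $U_0=\zeta(Y)^\alpha/\mathrm E\zeta(Y)^\alpha$, the mean-zero difference $U_0-U$ changes sign once, from negative to positive. Convexity gives $D_0-D_m>\mathrm E[(U_0-U)\log U]\ge0$. Thus $h_m'<0$ on $(0,a]$.

*Critical points are nondegenerate minima.* Let $m>0$, and let $\alpha>a$ be critical. Then $f_Y-q$ is orthogonal to the Chebyshev system $1,y^\alpha,y^\alpha\log y$, so it changes sign at least three times.

On $(0,m)$, $\log(f_Y/q)$ increases. On $(m,\infty)$, it is strictly convex in $w=y^a$. To see this, note that the second derivatives of $(y\pm m)^a$ in $w$ are $\pm(1\pm m/y)^{a-2}$ times a common positive factor. The negative one is larger in size, and it has the larger weight in $f_Y\propto e^{-(y+m)^a}+e^{-(y-m)^a}$. So $\log f_Y$ is strictly convex in $w$, and $-\log q$ is convex because $\alpha>a$.

The sign pattern of $f_Y-q$ is therefore exactly $-,+,-,+$. Subtract from $y^\alpha\log^2y$ its interpolant from the above system at the three crossings. The difference has the same pattern, so $\int y^\alpha\log^2y\,(f_Y-q)>0$. Thus the $(v,\alpha)$-Hessian of $F$ dominates its value under $q$, which is a positive definite Fisher information. For $m=0$ the two coincide.

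It follows that $h_m$ has at most one critical point. This gives uniqueness, continuity and (A2). At $\alpha=1$, $D_m\to0<R$ as $m\to\infty$, so $\bar\alpha(m)>1$ for large $m$.

*Transversality.* Let $\bar\alpha(m)=\alpha=\alpha_c$. We must show that $\partial_mD_m<0$. Put $y_1=\exp(\mathrm E[U\log Y])$, so that $y_1^\alpha=Me^R$. Differentiation gives
$$\partial_mD_m=\alpha^2\,\mathrm E\big[U\log(Y/y_1)\,(T(Y)-T(y_1))\big],\qquad T(y)=\frac1y\tanh\frac{(y+m)^a-|y-m|^a}{2}.$$

We first show that $y_1\ge1.2m$. The variable $x/m$ is a mixture of uniform laws on intervals $[-w,w]$. For $w=1+u\ge1$, the $\alpha$th absolute moment about 1 is
$$\frac{(2+u)^{1+\alpha}+u^{1+\alpha}}{2(1+\alpha)(1+u)}\ge\frac{(2.6+1.8u)+(0.7u-0.06)}{2(1+\alpha)(1+u)}>0.9 .$$
For $w<1$, concavity makes the moment at least its value at $w=1$. So $M\ge0.9m^\alpha$. Also $R\ge\alpha/2-\alpha^2/12>0.178$, and $0.9e^{0.178}>1.075>1.2^\alpha$.

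For $u=y_1/m\ge1.2$, the integral $\frac12\int_{u-1}^{u+1}s^{a-1}ds$ is convex in $a\in[0,1]$. It is therefore at most $\max(1,\frac12\log11)<u$. This gives the first inequality in
$$T(y_1)\le\frac{\tanh(am^{a-1}y_1)}{y_1}\le\frac{\tanh(am^{a-1}y)}{y}\le T(y)\qquad(0<y\le m).$$
The other two follow from concavity of $\tanh$ and convexity of $s^{a-1}$. Since $T$ strictly decreases on $[m,\infty)$, the integrand above is nonpositive and not identically zero. ∎

Let $\bar m>0$ be the first point where $\bar\alpha=1$. Call a start *admissible* if $0<\mu_0<\bar m$ and (A4) holds. For each such $\mu_0$, all $\vartheta_0$ near $\bar\vartheta(\mu_0)$ qualify. In particular, there are admissible starts arbitrarily close to the true parameter.

**Theorem 9.** *For univariate generalized Gaussian samples with $\beta_*<1/2$ and a fixed admissible start, both BMM algorithms behave as follows, with limits in probability.*

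*(a) If $\beta_*<\beta_c$, there is a unique $m_c\in(0,\bar m)$ with $\bar\alpha(m_c)=\alpha_c$, and*
$$\mu_\infty\to\min(\mu_0,m_c)>0,\qquad\beta_\infty\to\min\big(\bar\alpha(\mu_0)/2,\ \beta_c\big)>\beta_* .$$
*For $\mu_0>m_c$, the Gumbel law of Corollary 7 holds.*

*(b) If $\beta_*\ge\beta_c$, all limit points of the iterates tend to the true parameter.*

*Proof:* Take $I=(0,\bar m)$. Condition (A1) is clear, and Lemma 8 gives (A2). Condition (A3) holds because
$$g(m,\alpha)=\int_0^\infty y^{\alpha-1}\big(f(y-m)-f(y+m)\big)dy>0.$$
In case (a), every crossing of $\alpha_c$ is upward, so there is exactly one. Apply Corollary 7 if $\mu_0>m_c$, and Theorem 6(a), (b) otherwise.

In case (b), fix a small closed ball $B$ around the true parameter. The bound (5) needs only that $f$ is bounded and locally bounded below. Together with the uniform law of large numbers, it shows that one round maps a smaller ball $B'$ into $B$, with probability tending to one. On $B\setminus B'$, $F$ exceeds its minimum by some $c>0$.

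Choose $m_->0$ so small that $(m_-,\bar\vartheta(m_-))$ is interior to $B'$ and has excess below $c/2$. Since $\bar\alpha>\alpha_c$ on $[m_-,\mu_0]$, we have $H_N(m_-)\to0$. By Theorem 6(c) and Lemma 1, the iterates come within $o(1)$ of that point. As $F_N$ never increases, they then remain in $B'$. ∎

## VIII. CONCLUSIONS

For univariate data and fixed starts satisfying (A1)–(A4), we have found the asymptotic distribution of the point at which BMM stops. On samples from the model with $\beta_*<1/2$, BMM is consistent from admissible starts exactly when $\beta_*\ge(3-\sqrt5)/4$. Below this value, an open set of starts makes it return $(3-\sqrt5)/4$ in the limit, whatever the true shape. Strict convexity in the shape and monotone descent are therefore not enough for a consistency guarantee from arbitrary starts.

## IX. REFERENCES

[1] B. Wang, H. Zhang, Z. Zhao, and Y. Sun, "Globally convergent algorithms for learning multivariate generalized Gaussian distributions," in *IEEE Statistical Signal Processing Workshop*, 2021.

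[2] F. Pascal, L. Bombrun, J.-Y. Tourneret, and Y. Berthoumieu, "Parameter estimation for multivariate generalized Gaussian distributions," *IEEE Transactions on Signal Processing*, vol. 61, 2013.

[3] N. Ouzir, F. Pascal, and J.-C. Pesquet, "Convex parameter estimation of perturbed multivariate generalized Gaussian distributions," arXiv:2312.07479.

[4] M. Figueiredo, J. Bioucas-Dias, and R. Nowak, "Majorization-minimization algorithms for wavelet-based image restoration," *IEEE Transactions on Image Processing*, vol. 16, 2007.

[5] K. N. Chaudhury, "On the convergence of the IRLS algorithm in non-local patch regression," arXiv:1303.0417.

[6] I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Communications on Pure and Applied Mathematics*, vol. 63, 2010.

[7] L. Peng, C. Kümmerle, and R. Vidal, "Global linear and local superlinear convergence of IRLS for non-smooth robust regression," arXiv:2208.11846.

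[8] B. L. S. Prakasa Rao, "Estimation of the location of the cusp of a continuous density," *Annals of Mathematical Statistics*, vol. 39, 1968.

[9] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," arXiv:1609.00978.

[10] G. Gallavotti, "Divergences and the approach to equilibrium in the Lorentz and the wind-tree models," *Physical Review*, vol. 185, 1969.

[11] R. Bowen, *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer, 1975.

[12] T. Richthammer, "Translation-invariance of two-dimensional Gibbsian point processes," *Communications in Mathematical Physics*, vol. 274, 2007.

[13] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.
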